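# Sharp tipping points for the direct effect of a protective treatment with competing events and a monotone frailty of bounded variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a time-to-event endpoint with a competing event, the part of a treatment effect that bypasses a mediator splits into a direct effect and an effect through the competing event. This split is not identified when the two events have an unmeasured common cause. Frailty-based sensitivity analyses handle the problem by choosing a parametric frailty distribution. We ask which distribution is least favorable. Suppose the two hazards are multiplied by time-constant frailties that increase with one latent variable and have squared coefficients of variation at most $K-1$. We give a closed-form lower bound on the direct effect over this whole class. If treatment lowers all-cause risk and does not raise the competing hazard, the bound is sharp, and it is approached when a fraction $1/K$ of the population carries all the risk. This yields an exact tipping point for an apparently harmful direct effect. When incidences and the effect are of order $\epsilon$, the tipping point is of order $\epsilon^{-1}$, whereas a log-normal analysis finds no reversal up to $K=\epsilon^{-2+\eta}$ for any $\eta>0$. We also give a root-$n$ estimator of the sharp bound when conditional risks are bounded away from $1/K$ from below.

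## 1 Introduction

### 1.1 Unmeasured common causes in immune correlates analyses

A vaccine that prevents symptomatic infection may increase the incidence of asymptomatic first infection. It may do so by raising each person's hazard of asymptomatic infection. It may also do so merely by keeping at risk people who would otherwise have had a symptomatic infection first. Deng, Gilbert, Fong and Zhang (2026), henceforth DGFZ, separate these explanations. They decompose the total effect into a natural effect through a mediator (NME), a natural direct effect (NDE), and a natural effect through the competing event (NCE).

Heterogeneous exposure threatens this decomposition. If the people spared a symptomatic infection are the most heavily exposed, they are also the most likely to acquire an asymptomatic one. An analysis that ignores exposure can then assign part of the NCE to the NDE. DGFZ therefore multiply the type-$j$ hazard by $\exp(\gamma_j\Xi)$, with $\Xi$ standard normal, and look for the tipping point at which their conclusion changes.

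Their model can reproduce the observed data with any positive frailty distribution of finite variance, so the data offer no support for the log-normal shape. We ask how little heterogeneity suffices to reverse the direct effect when the shape is unknown, and which shape achieves the reversal.

### 1.2 Sensitivity analysis in the presence of competing events

The closest work fixes a frailty family. Besides DGFZ, Deng, Wei, Zeng, Song and Zhou (2026) use a shared gamma frailty for multi-state data, and Nevo and Gorfine (2022) use parametric frailties for semi-competing risks. For the separable effects of Stensrud et al. (2022), Stensrud et al. (2021) propose a user-specified bias function, and Kawahara, McGrath and Young (2025) evaluate numerically the bias caused by a binary common cause.

A second literature concerns the marginal distributions of latent failure times. Peterson (1976) bounds them without restricting the dependence. Zheng and Klein (1995) and Rivest and Wells (2001) recover them under a known copula, and Lo and Wilke (2017) identify signs of covariate effects under a covariate-invariant copula. These results do not optimize a cumulative incidence that combines two treatment arms over frailties of a given variance.

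Two further ideas inform our approach. Summarizing robustness by the weakest confounder that can explain an effect follows Cornfield et al. (1959) and Ding and VanderWeele (2016). It is also classical that a two-point law with an atom at zero maximizes a Laplace transform given two moments (Eckberg, 1977). That fact does not settle our problem. The baseline hazards must be refitted whenever the frailty law changes, so the estimand is nonlinear in that law. It also involves a difference between arms and two different frailties.

### 1.3 Our contribution

We keep the multiplicative structure of DGFZ but allow any pair of frailties that increase with $\Xi$, subject only to a bound on their coefficients of variation.

First, we derive a closed-form lower bound on the NDE that needs no ordering of the observed hazards (Theorem 1). The main step is an inequality for exchanging one event type for the other at fixed all-cause risk (Lemma 3). It covers the difficult case in which treatment lowers one hazard and raises the other.

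Second, for treatments that lower all-cause risk and do not raise the competing hazard, we show that the bound is sharp (Theorem 2). For these treatments we obtain the exact tipping point of a positive direct effect (Theorem 3) and show that a log-normal analysis can overstate it by an unbounded factor (Theorem 4).

Third, we construct a cross-fitted estimator of the sharp bound, for values of $K$ at which conditional risks stay away from $1/K$ (Theorem 5). All proofs are in the Supplementary Material.

## 2 A sensitivity model without a frailty distribution

### 2.1 Notation

We observe covariates $X$, a binary treatment $A$, a mediator $M$, a follow-up time $T$, and an indicator $\Delta$. Here $\Delta=1$ denotes the primary event, $\Delta=2$ the competing event, and $\Delta=0$ censoring. Several competing events may be pooled if they share a frailty. Fix a horizon $t$.

Within a stratum $(M,X)=(m,x)$, which we suppress from the notation, let $\lambda_j^a(s)$ be the observed type-$j$ hazard in arm $a$. We assume it is bounded on $[0,t]$. Write

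$$S^a(s)=\exp\Big\{-\int_0^s(\lambda_1^a+\lambda_2^a)\Big\},\qquad F^a=1-S^a,\qquad F_j^a(s)=\int_0^sS^a\lambda_j^a .$$

Let $\mathbb E_1$ denote the average over strata, with $X$ drawn from its marginal law and $M$ from its law given $A=1$ and $X$.

### 2.2 Monotone frailty

We retain the identification assumptions of DGFZ, with those that relate the two event processes imposed conditionally on $\Xi$, as in their Section 5.2. We replace their log-normal model by the following.

**Assumption 1 (Monotone frailty).** The variable $\Xi\sim N(0,1)$ is independent of $(A,M,X)$ and does not affect censoring. Given $\Xi$, the type-$j$ cumulative hazard in arm $a$ is $Z_jH_j^a(s)$, where $H_j^a$ is unrestricted and may depend on the stratum. The pair $Z=(Z_1,Z_2)$ belongs to the class $\mathcal Z_K$ of pairs of positive nondecreasing functions of $\Xi$ satisfying

$$E(Z_j^2)\le K\{E(Z_j)\}^2<\infty,\qquad j=1,2 .$$

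Normality of $\Xi$ is only a normalization, since the $Z_j$ may have any marginal laws that satisfy the moment bound. The value $K=1$ means no frailty. The model of DGFZ with $\gamma_1,\gamma_2\ge0$ belongs to $\mathcal Z_K$ for $K=\exp(\max_j\gamma_j^2)$.

The causal assumptions enter only through the resulting formula for the counterfactual cumulative incidence. With the mediator generated under treatment and the type-$j$ event under $a_j$, it is

$$F^{1a_1a_2}=\mathbb E_1\int_0^tE\big[Z_1\exp\{-Z_1H_1^{a_1}(s)-Z_2H_2^{a_2}(s)\}\big]\,dH_1^{a_1}(s).\tag{1}$$

The same formula applies to separable effects, so our results hold under either interpretation.

For $p\in[0,\infty)^2$, define

$$e_p=e^{-p_1Z_1-p_2Z_2},\qquad L(p)=E(e_p),\qquad L_j(p)=E(Z_je_p),\qquad g_j=L/L_j .$$

Put $H^a=(H_1^a,H_2^a)$. The model reproduces the observed hazards if and only if

$$\dot H_j^a=\lambda_j^a\,g_j(H^a),\qquad H^a(0)=0.\tag{2}$$

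**Lemma 1.** *For every $Z\in\mathcal Z_K$, system (2) has a unique solution on $[0,t]$. It satisfies $L(H^a)=S^a$ and $dF_j^a=L_j(H^a)\,dH_j^a$.*

Thus every $Z\in\mathcal Z_K$ is compatible with the data. The quantities $F^{100}=\mathbb E_1F_1^0(t)$ and $F^{111}=\mathbb E_1F_1^1(t)$ do not depend on $Z$, and neither does the NME. With $H^*=(H_1^1,H_2^0)$, the remaining quantity is

$$F^{110}(Z)=\mathbb E_1\int_0^tR(s)\,dF_1^1(s),\qquad R=\frac{L_1(H^*)}{L_1(H^1)} .\tag{3}$$

It determines both effects:

$$\mathrm{NDE}(Z)=F^{110}(Z)-F^{100},\qquad \mathrm{NCE}(Z)=F^{111}-F^{110}(Z).$$

## 3 Bounding the direct effect

### 3.1 A closed-form bound

For $u>1-1/K$, let $h_K(u)=u/(u-1+1/K)$. At times when $KF^0<1$, define

$$b_K=\lambda_2^0\,h_K(S^0)-\min(\lambda_2^0,\lambda_2^1)\,h_K\{\max(S^0,S^1)\}.$$

This is nonnegative because $h_K$ is nonincreasing. Set

$$\Psi_K=\mathbb E_1\int_0^tI\{KF^0(s)<1\}\exp\Big\{-\int_0^sb_K\Big\}\,dF_1^1(s).\tag{4}$$

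**Theorem 1 (Validity).** *Under Assumption 1, $F^{110}(Z)\ge\Psi_K$. Hence $\mathrm{NDE}(Z)\ge\Psi_K-F^{100}$ and $\mathrm{NCE}(Z)\le F^{111}-\Psi_K$.*

The bound depends only on observed hazards, so no frailty model has to be fitted.

### 3.2 Sharpness

**Assumption 2 (Protective treatment).** In $\mathbb E_1$-almost every stratum and for all $s\in(0,t]$: (i) $\lambda_2^1(s)\le\lambda_2^0(s)$ and $\lambda_2^0(s)>0$; (ii) $F^1(s)<F^0(s)$.

Assumption 2 concerns observed quantities only. In the vaccine example, it says that vaccination does not raise the hazard of symptomatic infection and lowers the risk of any infection. The hazard of asymptomatic infection may move in either direction.

Under Assumption 2,

$$\int_0^sb_K=\int_0^s\frac{K\,dF_2^0}{1-KF^0}-\int_0^s\frac{K\,dF_2^1}{1-KF^1}.\tag{5}$$

In particular, $\Psi_1$ is the no-frailty functional of DGFZ. To obtain $\Psi_K$, multiply all conditional cumulative incidences by $K$, apply that functional until the inflated control risk reaches one, and divide by $K$. This is the analysis one would perform if a fraction $1/K$ of each stratum were equally exposed and the rest were unexposed.

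**Theorem 2 (Sharpness).** *Suppose Assumptions 1 and 2 hold.*

*(i) $\inf_{Z\in\mathcal Z_K}F^{110}(Z)=\Psi_K$. Every value in $(\Psi_K,\Psi_1]$ is attained by a shared frailty in $\mathcal Z_K$ of the form*

$$Z_1=Z_2=\exp\{-\theta\,U\,I(U>1/K)\},\qquad U=1-\Phi(\Xi),\quad\theta\ge0,\tag{6}$$

*where $\Phi$ is the standard normal distribution function. The infimum is the limit as $\theta\to\infty$.*

*(ii) $\mathrm{NCE}(Z)\ge0$ for every $Z\in\mathcal Z_K$.*

*(iii) If also $\lambda_1^1\le\lambda_1^0$ in almost every stratum, then the closure of $\{F^{110}(Z):Z\in\mathcal Z_K\}$ is $[\Psi_K,\Psi_1]$, and $\Psi_1\le F^{100}$.*

The least favorable family (6) does not depend on the horizon, the stratum, or the observed hazards. Allowing the two events to have different frailties does not lower the infimum.

Part (iii) concerns treatments that raise neither hazard. For these, ignoring the frailty can only understate the direct protection, and no amount of monotone frailty makes the NDE positive.

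**Remark 1.** All inequalities are proved within strata. Theorems 1–3 therefore remain true if the functions that map $\Xi$ to $Z_1$ and $Z_2$ vary with $(m,x)$.

### 3.3 The tipping point

We now consider a direct effect that appears harmful when frailty is ignored. We define the tipping point at the population level, through the sign of the effect.

**Theorem 3 (Tipping point).** *Suppose Assumptions 1 and 2 hold and $\Psi_1>F^{100}>0$. Then $\Psi_K=F^{100}$ has a unique solution $K^*>1$. If $K<K^*$, every $Z\in\mathcal Z_K$ gives $\mathrm{NDE}(Z)>0$. If $K>K^*$, some shared frailty in $\mathcal Z_K$ gives $\mathrm{NDE}(Z)<0$. Moreover,*

$$\frac{F^{111}-F^{100}}{\mathbb E_1\int_0^tF^0\,dF_1^1}\le K^*\le\frac1{F^{100}}.\tag{7}$$

Thus $\sqrt{K^*-1}$ is the threshold coefficient of variation for explaining away the direct effect. The next result compares it with what a log-normal analysis would report.

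**Theorem 4 (Rare events).** *Consider observed laws indexed by $\epsilon\downarrow0$ that satisfy Assumption 2. Suppose that, for a constant $C$, $F^0(t)\le C\epsilon$ in every stratum, $F^{100}\ge\epsilon$, and $F^{111}-F^{100}\ge\epsilon/C$. Fix $\eta\in(0,2)$. For all sufficiently small $\epsilon$:*

*(i) $K^*$ exists and $C^{-3}\epsilon^{-1}\le K^*\le\epsilon^{-1}$;*

*(ii) every log-normal frailty $Z_j=\exp(\gamma_j\Xi)$ with $\gamma_1,\gamma_2\ge0$ and $\exp(\max_j\gamma_j^2)\le\epsilon^{-2+\eta}$ gives $\mathrm{NDE}(Z)>0$.*

The variance of a log-normal frailty comes mostly from a group too small to account for many events. A conclusion can therefore look robust to nearly the square of the variance that actually suffices to overturn it.

## 4 Estimation and inference

Fix $K$. Suppose Assumption 2 holds and $KF^0(t)\le1-\epsilon_0$ in every stratum, for some $\epsilon_0>0$. Define

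$$h^a=h_K(S^a),\qquad B(s)=\int_0^s(\lambda_2^0h^0-\lambda_2^1h^1),\qquad W(s)=\int_s^te^{-B}\,dF_1^1,\qquad\psi=W(0),$$

so that $\Psi_K=\mathbb E_1\psi$. The derivative of $\psi$ with respect to $\lambda_j^a(s)$ is

$$\begin{aligned}\omega_j^a(s)={}&a\big\{I(j=1)e^{-B(s)}S^1(s)-W(s)\big\}\\&+(2a-1)\Big\{I(j=2)h^a(s)W(s)+\int_s^tW\lambda_2^ah^a(h^a-1)\Big\}.\end{aligned}$$

Let $\pi_a=P(A=a\mid X)$, $y^a(s)=P(T\ge s\mid A=a,M,X)$, and $\bar\psi=E(\psi\mid A=1,X)$. Let $r_a=f(M\mid A=1,X)/f(M\mid A=a,X)$ be the mediator density ratio, and let $N_j(s)=I(T\le s,\Delta=j)$. Put

$$\begin{aligned}\phi_K={}&\sum_{a,j}\frac{I(A=a)r_a}{\pi_a}\int_0^t\frac{\omega_j^a(s)}{y^a(s)}\big\{dN_j(s)-I(T\ge s)\lambda_j^a(s)\,ds\big\}\\&+\frac{I(A=1)}{\pi_1}(\psi-\bar\psi)+\bar\psi .\end{aligned}$$

Given $n$ independent observations, we use cross-fitting (Chernozhukov et al., 2018). We fit the nuisance functions on each half of the sample, evaluate $\phi_K$ on the other half, and average to obtain $\widehat\Psi_K$. The fitted hazards need not satisfy Assumption 2.

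**Theorem 5 (Asymptotic normality).** *In the setting of this section, suppose that:*

*(a) the true and fitted $\lambda_j^a$, $r_a$, $\bar\psi$, $1/\pi_a$ and $1/y^a$ are uniformly bounded;*

*(b) the fitted hazards are nonnegative and satisfy $K\widehat F^a(t)\le1-\epsilon_0$;*

*(c) the errors $\int_0^t|\widehat\lambda_j^a-\lambda_j^a|$, $\sup_{s\le t}|\widehat y^a-y^a|$, $\widehat r_a-r_a$, $\widehat\pi_a-\pi_a$ and $\widehat{\bar\psi}-\bar\psi$ are $o_P(n^{-1/4})$ in $L_2(P)$.*

*Then $\widehat\Psi_K$ is asymptotically linear with influence function $\phi_K-\Psi_K$, and*

$$\sqrt n(\widehat\Psi_K-\Psi_K)\xrightarrow{d}N\{0,\operatorname{var}(\phi_K)\}.$$

At $K=1$, this influence function reduces to that of DGFZ for $F^{110}$. Subtracting their estimator of $F^{100}$ gives a one-sided Wald test of $\Psi_K\le F^{100}$. Rejection is evidence of a positive direct effect under all frailties in $\mathcal Z_K$ at once.

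## 5 Two examples

Both examples are analytic and have a single stratum.

### 5.1 A vaccine that appears to promote asymptomatic infection

Take $t=1$. Under placebo, let $F_1^0(s)=0.02s$ and $F_2^0(s)=0.08s$. Under vaccine, let $F_1^1(s)=0.03s$ and $F_2^1(s)=0$. Assumption 2 holds, and (4) gives

$$\Psi_K=\frac{1-(1-K/10)_+^{1.8}}{6K}.$$

Without frailty, the NDE is $\Psi_1-0.02\approx0.0088$, so 88% of the excess asymptomatic incidence is classified as direct. Solving $\Psi_K=0.02$ gives $K^*\approx7.8$, which corresponds to a coefficient of variation of about 2.6. No monotone frailty below this threshold removes the direct effect. Concentrating exposure in about 13% of the population does.

### 5.2 Monotonicity cannot be dropped

Let $Z=(1,1)$ with probability 0.99 and $Z=(2,0)$ with probability 0.01. The moment bounds hold with $K=1/0.99$, but the two frailties move in opposite directions. Divide follow-up into three periods:

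1. An event occurs with probability $\delta$. It is of type 1 in arm 1 and of type 2 in arm 0.
2. In each arm, a type-2 event occurs with probability $0.891$.
3. In each arm, a type-1 event occurs with probability $0.057$.

All these probabilities are unconditional. Solving (2) as $\delta\to0$ gives $H_1^1=\delta/1.01+O(\delta^2)$ after the first period. After the second period,

$$e^{-H_2^1}-e^{-H_2^0}=\delta\Big(\frac1{0.99}-\frac{0.9}{1.01}\Big)+O(\delta^2),$$

and after the third, $e^{-H_1^1}=1/2+O(\delta)$. Therefore

$$\mathrm{NCE}(Z)=\frac{0.119}{2.02}\,\delta+O(\delta^2),\qquad F^{111}-\Psi_K=\frac{0.057}{0.99}\,\delta+O(\delta^2).$$

The coefficients are approximately $0.0589$ and $0.0576$, so the bound of Theorem 1 fails for small $\delta$. By continuity, it still fails when the zero frailty is replaced by a sufficiently small positive value.

## 6 Discussion

For a protective treatment and a monotone multiplicative frailty, the lower limit of the direct effect can be found without choosing a frailty distribution. Among all frailties with a given bound on the coefficient of variation, all-or-none exposure is least favorable, and it is evaluated by rescaling the observed cumulative incidences.

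Several limits remain. Outside Assumption 2, the bound is valid but need not be sharp. When treatment raises the primary hazard, we determine the lower endpoint of the identified set but not the upper one; only the lower endpoint is needed for Theorem 3. Theorem 5 does not cover values of $K$ at which some stratum has $KF^0(t)\ge1$, and we have not studied the estimator in finite samples. Like DGFZ, we take the frailty to be constant over time and independent of the mediator. Time-varying exposure, and several competing events with different frailties, would require further arguments.

## Supplementary material

We work within one stratum unless an average is displayed. Vectors are ordered coordinatewise, and time derivatives are taken almost everywhere.

### A. Preliminary lemmas

Rescaling $Z_j$ rescales $H_j^a$ inversely and leaves (1) unchanged. In Sections A and B we therefore take $E(Z_j)=1$.

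For a positive weight $w$, write $E_wV=E(wV)/E(w)$. Two nondecreasing functions of $\Xi$ have nonnegative covariance under any law, by Chebyshev's association inequality. Hence

$$E_{w'}V\ge E_wV\quad\text{whenever $V$ and $w'/w$ are nondecreasing in $\Xi$.}\tag{8}$$

Define $\mu_{ij}(p)=E_{Z_ie_p}Z_j$. Then $\partial_jL=-L_j$ and $\partial_j\log L_i=-\mu_{ij}$. These derivatives are continuous on $[0,\infty)^2$ because second moments are finite.

**Proof of Lemma 1.** Each $g_j$ is locally Lipschitz and the hazards are bounded, so (2) has a unique local solution. Along it,

$$\frac d{ds}\log L(H^a)=-\lambda_1^a-\lambda_2^a,$$

so $L(H^a)=S^a\ge S^a(t)>0$. Since both frailties are positive, $L(p)\to0$ as $|p|\to\infty$. The solution is therefore bounded and extends to $[0,t]$. Finally, $L_j(H^a)\dot H_j^a=S^a\lambda_j^a$. ∎

**Lemma 2.** *(a) Each $g_j$ is nondecreasing and at least 1. Each $\mu_{ij}$ is nonincreasing and at most $K$.*

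*(b) If $p\le q$ and $L(q)>1-1/K$, then*

$$Kg_2(q)\le h_K\{L(q)\},\qquad K\{g_2(q)-g_2(p)\}\le h_K\{L(q)\}-h_K\{L(p)\}.$$

**Proof.** For $p\le q$, the ratio $e_p/e_q$ is nondecreasing in $\Xi$. Both monotonicity claims follow from (8). At the origin, $g_j=1$ and $\mu_{ij}=E(Z_iZ_j)\le K$ by Cauchy–Schwarz. This proves (a).

Let $c=1-1/K$ and $\rho=L-L_2/K$. By (a),

$$\partial_i\rho=-L_i(1-\mu_{i2}/K)\le0 .$$

Also $\rho(0)=c$, and $\rho\ge0$ because $L_2\le L$. Thus $0\le\rho(q)\le\rho(p)\le c$. Since $Kg_2=L/(L-\rho)$, the first inequality in (b) follows.

Replacing $\rho(q)$ by $\rho(p)$ gives

$$K\{g_2(q)-g_2(p)\}\le\frac{\rho(p)\{L(p)-L(q)\}}{\{L(q)-\rho(p)\}\{L(p)-\rho(p)\}}.$$

The right side is nondecreasing in $\rho(p)\in[0,c]$. At $\rho(p)=c$ it equals $h_K\{L(q)\}-h_K\{L(p)\}$. ∎

Lemma 2 compares ordered points. When treatment moves the two hazards in opposite directions, $H^1$ and $H^0$ need not be ordered, and we use the following inequality.

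**Lemma 3 (Exchange inequality).** *If $p_1>q_1$, $p_2<q_2$ and $L(p)=L(q)$, then*

$$\mu_{12}(p_1,q_2)\,g_2(q)\le\mu_{12}(p)\,g_2(p).$$

**Proof.** Put $\mu=\mu_{12}(p_1,q_2)$ and $\mu'=\mu_{12}(p)$. By Lemma 2(a), $\mu\le\mu'$. Define the positive weights

$$\begin{aligned}w_0&=e_{(p_1,q_2)},\\ w_1&=e_p-w_0=w_0\{e^{(q_2-p_2)Z_2}-1\},\\ w_2&=e_q-w_0=w_0\{e^{(p_1-q_1)Z_1}-1\}.\end{aligned}$$

Let $\nu_0=E(w_0)$. Since $L(p)=L(q)$, the means $E(w_1)$ and $E(w_2)$ have a common value $\nu$. Write $\alpha_i=E_{w_i}Z_1$ and $\beta_i=E_{w_i}Z_2$. The claim is $\mu L_2(p)\le\mu'L_2(q)$, that is,

$$\mu(\nu_0\beta_0+\nu\beta_1)\le\mu'(\nu_0\beta_0+\nu\beta_2).\tag{9}$$

The function $(e^z-1)/z$ is increasing. Hence $w_2/(Z_1w_0)$ and $w_1/(Z_2w_0)$ are nondecreasing in $\Xi$. Three applications of (8) give

$$\beta_2\ge E_{Z_1w_0}Z_2=\mu,\qquad \alpha_1\ge E_{Z_2w_0}Z_1=\frac{\mu\alpha_0}{\beta_0},\qquad E_{Z_1w_1}Z_2\ge\beta_1.\tag{10}$$

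By the definition of $\mu'$, we have $E\{Z_1(Z_2-\mu')(w_0+w_1)\}=0$. With the third inequality in (10), this yields

$$\nu_0\alpha_0(\mu'-\mu)=\nu\alpha_1(E_{Z_1w_1}Z_2-\mu')\ge\nu\alpha_1(\beta_1-\mu').$$

Multiply by $\mu/\alpha_1$, and use the second inequality in (10) together with $\mu'\ge\mu$. We obtain

$$\mu\nu(\beta_1-\mu')\le\nu_0\beta_0(\mu'-\mu).$$

Equivalently, $\mu(\nu_0\beta_0+\nu\beta_1)\le\mu'(\nu_0\beta_0+\nu\mu)$. The first inequality in (10) now gives (9). ∎

### B. Proof of Theorem 1

Let $\ell=-\log R$, which is absolutely continuous with $\ell(0)=0$. By (2),

$$\dot\ell=\{\mu_{11}(H^*)-\mu_{11}(H^1)\}\dot H_1^1+\lambda_2^0u-\lambda_2^1v,\tag{11}$$

where

$$u=\mu_{12}(H^*)g_2(H^0),\qquad v=\mu_{12}(H^1)g_2(H^1).$$

Consider a time at which $\ell>0$ and $KF^0<1$. Write $p=H^1$ and $q=H^0$, so that $H^*=(p_1,q_2)$. Since $L_1$ is decreasing, $\ell>0$ implies $q_2>p_2$. Thus $H^*\ge p$, and the first term in (11) is nonpositive. Lemma 2 gives $u\le h_K(S^0)$.

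We claim that

$$u-v\le h_K(S^0)-h_K\{\max(S^0,S^1)\}.\tag{12}$$

*Case 1: $p_1\le q_1$.* Here $p\le q$ and $S^1\ge S^0$. By Lemma 2(a),

$$u-v\le\mu_{12}(p)\{g_2(q)-g_2(p)\}\le K\{g_2(q)-g_2(p)\}.$$

Lemma 2(b) gives (12).

*Case 2: $p_1>q_1$ and $S^1\ge S^0$.* Here $L(p_1,q_2)<L(q)\le L(p)$. By continuity, there is $p'=(p_1,z)$ with $p_2\le z<q_2$ and $L(p')=L(q)$. Lemmas 3 and 2(a) give

$$u\le\mu_{12}(p')g_2(p')\le\mu_{12}(p)g_2(p').$$

Hence $u-v\le K\{g_2(p')-g_2(p)\}$. Lemma 2(b), applied to $p\le p'$, gives (12).

*Case 3: $p_1>q_1$ and $S^1<S^0$.* Here $L(p_1,q_2)<L(p)<L(q)$. There is $q'=(z,q_2)$ with $q_1<z<p_1$ and $L(q')=L(p)$. Lemmas 2(a) and 3 give

$$u\le\mu_{12}(p_1,q_2)g_2(q')\le v,$$

which is (12).

With $\underline\lambda=\min(\lambda_2^0,\lambda_2^1)$, we conclude that

$$\dot\ell\le(\lambda_2^0-\underline\lambda)u+\underline\lambda(u-v)\le b_K$$

wherever $\ell>0$ and $KF^0<1$. The derivative of $\max(\ell,0)$ is $\dot\ell\,I(\ell>0)$, and $b_K\ge0$. Integrating gives $\ell(s)\le\int_0^sb_K$ whenever $KF^0(s)<1$. At all other times, $R\ge0$. Substitution in (3) completes the proof. ∎

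### C. Proof of Theorem 2

*Part (ii).* Suppose $H_2^1>H_2^0$ at some time. Since $L(H^1)\ge L(H^0)$, we must have $H_1^1<H_1^0$. At such times,

$$\dot H_2^1-\dot H_2^0\le\lambda_2^0\{g_2(H_1^0,H_2^1)-g_2(H^0)\}\le C'(H_2^1-H_2^0),$$

where $C'$ is finite because the paths are bounded and $g_2$ is locally Lipschitz. Gronwall's inequality, applied to $(H_2^1-H_2^0)_+$, gives $H_2^1\le H_2^0$ on $[0,t]$. Hence $R\le1$, and $F^{110}(Z)\le F^{111}$.

*Part (i).* Denote the frailty in (6) by $Z_\theta$. It is positive and nondecreasing in $\Xi$. Since $Z_\theta\le1$ and $E(Z_\theta)\ge1/K$,

$$E(Z_\theta^2)\le E(Z_\theta)\le K\{E(Z_\theta)\}^2 .$$

Thus $(Z_\theta,Z_\theta)\in\mathcal Z_K$.

Put $\mathcal L_\theta(z)=E(e^{-zZ_\theta})$, $\kappa_\theta=-\mathcal L_\theta'$, and $z^a=H_1^a+H_2^a$. Lemma 1 gives

$$z^a=\mathcal L_\theta^{-1}(S^a),\qquad H_2^a(s)=\int_0^s\frac{dF_2^a}{\kappa_\theta(z^a)},\qquad R=\frac{\kappa_\theta(z^1+H_2^0-H_2^1)}{\kappa_\theta(z^1)}.\tag{13}$$

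The middle identity is the copula-graphic formula of Rivest and Wells (2001). By (13), $R(s)$ is continuous in $\theta$, and $0\le R\le1$ by the proof of part (ii). So $F^{110}$ is continuous in $\theta$, and it equals $\Psi_1$ at $\theta=0$. We now find the limit of $R(s)$ as $\theta\to\infty$.

First suppose $KF^0(s)<1$. Locally uniformly in $z$,

$$\mathcal L_\theta(z)\to1-\frac{1-e^{-z}}K,\qquad\kappa_\theta(z)\to\frac{e^{-z}}K .$$

Therefore $z^a\to-\log(1-KF^a)$ uniformly on $[0,s]$, and

$$H_2^a(s)\to\int_0^s\frac{K\,dF_2^a}{1-KF^a}.$$

By (5) and (13), $R(s)\to\exp(-\int_0^sb_K)$.

Next suppose $KF^0(s)>1$. By Assumption 2(ii), we can choose $s'<s$ and $u_1,u_2,u_3$ with

$$\max\{1/K,F^1(s)\}<u_1<u_2<u_3<F^0(s').$$

For $1/K<u<1$, bounded convergence gives $\mathcal L_\theta(e^{\theta u})\to1-u$. Thus, for large $\theta$,

$$z^1(s)\le e^{\theta u_1},\qquad z^0(s')\ge e^{\theta u_3}.$$

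Restricting the expectation that defines $\kappa_\theta$ to $u_1<U<u_2$ gives

$$\kappa_\theta\{z^1(s)\}\ge(u_2-u_1)e^{-1-\theta u_2}.$$

Since $\kappa_\theta(z)\le1/z$, (13) also gives

$$H_2^0(s)\ge e^{\theta u_3}\{F_2^0(s)-F_2^0(s')\},$$

and the factor in braces is positive by Assumption 2(i). The numerator of $R(s)$ is at most $1/H_2^0(s)$. Hence $R(s)=O\{e^{-\theta(u_3-u_2)}\}\to0$.

Because $F^0$ is strictly increasing, $KF^0(s)=1$ holds for at most one $s$ in each stratum. Dominated convergence gives $F^{110}\to\Psi_K$. Theorem 1 and the intermediate value theorem complete part (i).

*Part (iii).* Let $D=\sum_j(H_j^1-H_j^0)_+$, and let $H^1\vee H^0$ be the coordinatewise maximum. For $j=1,2$,

$$\dot H_j^1-\dot H_j^0\le\lambda_j^0\{g_j(H^1\vee H^0)-g_j(H^0)\}\le C'D .$$

Gronwall's inequality gives $D=0$, so $H^1\le H^*\le H^0$. After averaging over the frailty, the two type-specific hazards in the world $(1,1,0)$ are

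$$\lambda_1^1\frac{g_1(H^1)}{g_1(H^*)}\le\lambda_1^1,\qquad\lambda_2^0\frac{g_2(H^0)}{g_2(H^*)}\ge\lambda_2^0 .$$

The type-1 cumulative incidence generated by two hazards equals $P\{T_1\le\min(t,T_2)\}$ for independent times with those hazards. It is therefore nondecreasing in the first hazard and nonincreasing in the second. This proves both $F^{110}(Z)\le\Psi_1$ and $\Psi_1\le F^{100}$. Part (i) then identifies the closure. ∎

### D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** With $c=1-1/K$, Assumption 2 gives

$$b_K=(\lambda_2^0-\lambda_2^1)\frac{S^1}{S^1-c}+\lambda_2^0\frac{c\,(S^1-S^0)}{(S^0-c)(S^1-c)} .$$

For $s>0$ this is strictly increasing in $K$. The integrand in (4) is therefore nonincreasing in $K$, and strictly decreasing wherever it is positive. So $\Psi_K$ is strictly decreasing as long as it is positive.

At any fixed $K$, the integrand is continuous in $K$ for all but at most one $s$ per stratum. Hence $\Psi_K$ is continuous. On the range of integration, $F_1^1\le F^0<1/K$, so $\Psi_K\le1/K$. These facts give existence and uniqueness of $K^*$, and the upper bound in (7). The statements about signs follow from Theorems 1 and 2(i).

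When $KF^0(s)<1$, (5) gives

$$\int_0^sb_K\le\int_0^s\frac{K\,dF^0}{1-KF^0}=-\log\{1-KF^0(s)\}.$$

The integrand in (4) is thus at least $1-KF^0(s)$ at every $s$, and

$$\Psi_K\ge F^{111}-K\,\mathbb E_1\int_0^tF^0\,dF_1^1.\tag{14}$$

Setting $K=K^*$ gives the lower bound in (7). ∎

**Proof of Theorem 4.** We have $\mathbb E_1\int_0^tF^0\,dF_1^1\le C^2\epsilon^2$. By (14), $\Psi_1-F^{100}\ge\epsilon/C-C^2\epsilon^2>0$ for small $\epsilon$. Part (i) follows from (7).

For part (ii), normalize $Z_j=\exp(\gamma_j\Xi-\gamma_j^2/2)$. Let $\gamma=\{(2-\eta)\log(1/\epsilon)\}^{1/2}$, so that $0\le\gamma_j\le\gamma$. Weighting by $Z_i$ shifts the mean of $\Xi$ by $\gamma_i$, and therefore

$$L_i(p)=E\exp\Big\{-\sum_jp_j\,e^{\gamma_j\Xi+\gamma_i\gamma_j-\gamma_j^2/2}\Big\}.$$

Since $\gamma_i\gamma_j-\gamma_j^2/2\le\gamma^2/2$, on the square $[0,2C\epsilon]^2$ we have

$$L_i(p)\ge E\exp\{-4C\epsilon^{\eta/2}e^{\gamma|\Xi|}\}=:1-\delta_\epsilon .$$

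As $\gamma=o\{\log(1/\epsilon)\}$, bounded convergence gives $\delta_\epsilon\to0$.

By Lemma 1, $dH_j^a=dF_j^a/L_j(H^a)$, and $F_j^a(t)\le C\epsilon$. Once $\delta_\epsilon<1/2$, neither $H^0$ nor $H^1$ can leave the square, and so neither can $H^*$. Since $L_1\le1$, it follows that $R\ge1-\delta_\epsilon$ and $\mathrm{NCE}(Z)\le C\epsilon\delta_\epsilon$. Thus

$$\mathrm{NDE}(Z)\ge\epsilon(1/C-C\delta_\epsilon)>0$$

for small $\epsilon$, uniformly over the stated $(\gamma_1,\gamma_2)$. ∎

### E. Proof of Theorem 5

Perturb the hazards by $\delta\lambda_j^a$, and put $\delta\Lambda^a(s)=\int_0^s\sum_j\delta\lambda_j^a$. Then $\delta h^a=h^a(h^a-1)\,\delta\Lambda^a$, and

$$\begin{aligned}\delta\psi={}&\int_0^te^{-B}S^1\,\delta\lambda_1^1-\int_0^tW(\delta\lambda_1^1+\delta\lambda_2^1)\\&+\sum_a(2a-1)\int_0^tW\big\{h^a\,\delta\lambda_2^a+\lambda_2^ah^a(h^a-1)\,\delta\Lambda^a\big\}.\end{aligned}$$

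By Fubini's theorem, this equals $\sum_{a,j}\int_0^t\omega_j^a\,\delta\lambda_j^a$.

The bounded nonnegative hazards with $KF^a(t)\le1-\epsilon_0$ form a convex set, because this constraint is an upper bound on the cumulative hazard. On this set, $h_K$ and its derivative are bounded at $S^a$. Hence $\omega_j^a$ is bounded, and it is Lipschitz as a map from hazards in $L_1[0,t]$ to the supremum norm. Taylor's theorem gives

$$\Big|\widehat\psi-\psi+\sum_{a,j}\int_0^t\widehat\omega_j^a(\lambda_j^a-\widehat\lambda_j^a)\Big|\le C'\Big(\sum_{a,j}\int_0^t|\widehat\lambda_j^a-\lambda_j^a|\Big)^2.\tag{15}$$

Condition on the training half, and let $\widetilde\psi=E(\widehat\psi\mid A=1,X)$. Iterated expectations give

$$\begin{aligned}E(\widehat\phi_K)-\Psi_K={}&\mathbb E_1\Big[\widehat\psi-\psi+\sum_{a,j}\int_0^t\widehat\omega_j^a(\lambda_j^a-\widehat\lambda_j^a)\Big]\\&+\sum_{a,j}E\Big[\frac{I(A=a)}{\pi_a}\int_0^t\widehat\omega_j^a\Big(\frac{\pi_a\widehat r_ay^a}{\widehat\pi_a\widehat y^a}-r_a\Big)(\lambda_j^a-\widehat\lambda_j^a)\Big]\\&+E\Big[\Big(\frac{\pi_1}{\widehat\pi_1}-1\Big)\big(\widetilde\psi-\widehat{\bar\psi}\big)\Big].\end{aligned}$$

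The measure defining $\mathbb E_1$ has a bounded density with respect to the law of $(M,X)$, since $1/\pi_1$ is bounded. The first term is therefore $o_P(n^{-1/2})$ by (15). The other two are $o_P(n^{-1/2})$ by Cauchy–Schwarz, using

$$\|\widetilde\psi-\widehat{\bar\psi}\|_2\le C'\|\widehat\psi-\psi\|_2+\|\bar\psi-\widehat{\bar\psi}\|_2=o_P(n^{-1/4}).$$

The same boundedness and Lipschitz properties give $\|\widehat\phi_K-\phi_K\|_2=o_P(1)$. By Chebyshev's inequality, conditional on the training half, the centered average of $\widehat\phi_K-\phi_K$ over the other half is $o_P(n^{-1/2})$. Summing over the two halves shows that $\widehat\Psi_K$ equals the sample mean of $\phi_K$ plus $o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎
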